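# Minimax Path Localization on Graphs via Soft-Min Viterbi Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the localization of an agent that walks on a graph while every node reports a Gaussian observation. Yang et al. gave union bounds on the Hamming error of multiscale Viterbi decoding. We replace these by matching upper and lower bounds for every graph and every partition. We then characterize the best error that any estimator can achieve. On every undirected graph, for long paths and outside signal-to-noise windows of bounded width, the minimax error is close to one of $0,\frac12,\frac23,\frac34,\ldots,1$. The thresholds between these values can be approximated in polynomial time. Maximum likelihood does not attain this staircase, but a *soft-min* Viterbi decoder with the same running time does. If the signal-to-noise ratio is raised by an additive $O(\log(1/\delta))$, this decoder is within a factor $1+\delta$ of the minimax error, uniformly over graphs and noise levels. On random geometric graphs we obtain the entire limiting error curve, whose threshold lies 3 dB below the earlier guarantee.

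## I. Introduction

Many tracking problems have a network as their state space. A vehicle follows roads, and an intruder passes from one sensor to a neighboring one. When a single snapshot is too noisy to reveal the agent, the constraints imposed by the network allow information to be combined over time.

Yang, Chen, Maddah-Ali, Grover, Kar and Kovačević [1] modeled this as the recovery of a worst-case path in Gaussian noise. Their multiscale decoder partitions the graph and runs the Viterbi algorithm on the clusters. Their main results [1, Theorems 1 and 3] bound its Hamming error by sums of pairwise error bounds over all competing paths. Write $\mu$ for the signal-to-noise ratio (SNR), measured in amplitude. On a random geometric graph with clusters of size at most $s_m$, their bound on the fraction of wrong clusters becomes [1, Corollary 1]

$$9s_m e^{-\mu^2/4},\qquad\text{provided that }\mu>2\sqrt{\log(9s_m)}.\tag{1}$$

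Their converse [1, Theorem 6] says that the error fraction is at least an unspecified positive constant.

In this paper, we close the gap between these bounds. First, we determine the worst-case error of the multiscale decoder for every graph and partition (Theorem 1). It tends to zero exactly when $\mu-\sqrt{2\log D}\to\infty$. Here $D$ is the largest number of nodes in the clusters adjacent to a single cluster, so $D\le 9s_m$ in the setting of (1).

Then, we consider all estimators and all SNRs, including those below this threshold. Our main result (Theorem 2) assigns to each graph thresholds $\mu_1\ge\mu_2\ge\cdots$. The minimax error is close to $k/(k+1)$ whenever $\mu$ lies between $\mu_{k+1}$ and $\mu_k$, at a large constant distance from both. This error is attained by the Viterbi algorithm after each observation $y$ is replaced by $-e^{-y}$. The same decoder is nearly minimax at every SNR (Theorem 3), and the thresholds can be approximated efficiently (Theorem 4).

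Next, we examine two families. On random geometric graphs, we find exactly how much is lost by partitioning. On graphs with a hub, we show that every value $k/(k+1)$ occurs. We also show that maximum likelihood can miss almost the whole path when half of it is recoverable.

The closest related work is by Lee, Pernice, Rajaraman and Zadik [2]. They find piecewise constant error curves for planted subgraphs. For arbitrary set families in Bernoulli noise, they locate the minimax thresholds up to a constant factor. The principle that spread distributions govern minimax recovery comes from their work and from [3]. New here are the Gaussian bounds with windows of bounded width, the restriction to the values $k/(k+1)$, and the efficient decoder. Spread distributions, and the conditioning argument in Lemma 2, come from [4]–[6]. Lemma 4 adapts the planting argument of [3], [7]. Theorem 1 combines Viterbi's error-event analysis [8] with Gallager's bound [9].

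All-or-nothing transitions in Gaussian noise are known for priors that satisfy overlap conditions [10], [11]. Detection of a hidden path is studied in [12], [13], and Bayesian tracking on lattices and trees is studied by methods of statistical physics in [14], [15]. None of these works treats worst-case localization on a general graph.

## II. System Model and Problem Formulation: Minimax Path Localization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes, none of them isolated. Loops are allowed. Let $\Delta\ge2$ be the largest number of neighbors of a node. A *chain* is a sequence of nodes. It is a *path* if consecutive nodes are adjacent, and nodes may repeat.

For an unknown path $\mathbf p^*=(v_1^*,\ldots,v_T^*)$, we observe

$$y_t(v)=\mu\,\mathbf 1(v=v_t^*)+w_t(v),\qquad t\in[T],\ v\in\mathcal V,$$

where $\mu>0$ and the $w_t(v)$ are independent standard Gaussians. Thus our $\mu$ is the ratio $\mu/\sigma$ of [1].

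We assume $T\ge\max(2,\log n)$ throughout. The letters $C$ and $c$ denote positive universal constants that may change from line to line. We write $\phi$ and $Q$ for the standard Gaussian density and tail.

**Definition 1** (Risk). The risk of an estimator $\hat{\mathbf p}=(\hat v_1,\ldots,\hat v_T)$ is

$$\max_{\mathbf p^*}\ \frac1T\sum_{t=1}^T\Pr(\hat v_t\ne v_t^*).$$

The minimax risk $R^*(\mu)$ is the infimum over all estimators. These may depend on $\mu$ and may output any chain.

### A. Multiscale Viterbi Decoding

Partition $\mathcal V$ into clusters $\mathcal V_1,\ldots,\mathcal V_m$. In the *super-graph*, $i\sim j$ if some edge joins $\mathcal V_i$ to $\mathcal V_j$, where $i=j$ is allowed. The decoder of [1] scores each cluster by its largest observation and finds the super-graph path of largest total score. It outputs the best node of each selected cluster. We denote its risk by $R^{\rm mv}(\mu)$.

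Let $\mathcal G^+$ be the graph on $\mathcal V$ in which two nodes are adjacent when their clusters are. It contains $\mathcal G$ and has maximum degree

$$D=\max_i\sum_{j\sim i}|\mathcal V_j|.$$

The multiscale decoder maximizes $\sum_t y_t(v_t)$ over the paths of $\mathcal G^+$. With singleton clusters, $\mathcal G^+=\mathcal G$ and it is the maximum likelihood estimator (MLE).

### B. Spread Detours

**Definition 2** (Spread chain). For $b\ge0$, a random chain $X=(X_t)_{t\in J}$ is *$b$-spread* if

$$\Pr(X_S=x_S)\le e^{-|S|b^2/2}\qquad\text{for all }S\subseteq J,\ x_S\in\mathcal V^S.$$

**Definition 3** (Staircase). A *detour* of length $\ell$ from $u$ to $v$ is a chain $(x_1,\ldots,x_\ell)$ such that $(u,x_1,\ldots,x_\ell,v)$ is a path. Let $\kappa(b)$ be the supremum of the $\ell$ for which some fixed pair $u,v$ admits a $b$-spread random detour of length $\ell$. Set $\kappa(b)=0$ if there is none, and $\kappa(b)=\infty$ for $b\le0$. The *staircase* and the *thresholds* of $\mathcal G$ are

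$$F(b)=1-\frac1{\kappa(b)+1},\qquad \mu_k=\sup\{b:\kappa(b)\ge k\}.$$

Both $\kappa$ and $F$ are nonincreasing. The first node of a detour from $u$ takes at most $\Delta$ values, and a uniform neighbor of $u$ is a detour from $u$ to $u$. Hence $\mu_1=\sqrt{2\log\Delta}$.

## III. Soft-Min Viterbi Decoding for Minimax Path Localization

A sum of observations lets a few large noise values compensate for many small ones. The MLE can therefore be drawn toward nodes of high degree that are far from the agent. The following decoder gives most weight to the smallest observations along a path.

> **Algorithm 1: Soft-Min Viterbi Decoding**
>
> **INPUT:** A graph, a partition, and observations $y_1,\ldots,y_T$.
>
> **OUTPUT:** A chain $(\hat v_1,\ldots,\hat v_T)$.
>
> 1. Give cluster $\mathcal V_i$ at time $t$ the cost $\exp(-\max_{v\in\mathcal V_i}y_t(v))$.
> 2. Find a super-graph path of least total cost by dynamic programming.
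> 3. At each time, output the node with the largest observation in the selected cluster.

Algorithm 1 minimizes $\sum_t e^{-y_t(v_t)}$ over the paths of $\mathcal G^+$. It does not use $\mu$, and it has the same complexity as the decoder of [1]. We write $R^{\rm sm}(\mu)$ for its risk with singleton clusters, in which case it takes $O(|\mathcal E|T)$ operations.

We use the following notation for both decoders. Fix $\mathbf p^*$ and put $g_t=w_t(v_t^*)$. For an interval $I\subseteq[T]$, let $\mathcal C_I$ be the set of chains on $I$ that differ from $\mathbf p^*$ at every time in $I$ and give a path of $\mathcal G^+$ when substituted into $\mathbf p^*$. Observations along these chains are pure noise and are independent of $(g_t)$. Moreover,

$$|\mathcal C_I|\le(eD)^{|I|}.\tag{2}$$

Indeed, if $I\neq[T]$, the chain is attached to a fixed node at one end, so there are at most $D^{|I|}$ choices. If $I=[T]$, there are at most $nD^{T-1}$ choices, and $n\le e^T$.

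An *error run* is a maximal interval on which $\hat v_t\ne v_t^*$. On an error run $I$, the restriction $\hat{\mathbf p}_I$ belongs to $\mathcal C_I$. Replacing it by $\mathbf p_I^*$ inside $\hat{\mathbf p}$ gives another path, so $\hat{\mathbf p}_I$ scores at least as well as $\mathbf p_I^*$. Ties have probability zero and are ignored.

### A. Matching Bounds for Multiscale Viterbi Decoding

For independent standard Gaussians $Z_i$, let

$$\varepsilon(N,\mu)=\Pr\Big(\max_{1\le i<N}Z_i\ge\mu+Z_0\Big),\qquad \varepsilon(1,\mu)=0.$$

This is the error probability of $N$-ary orthogonal signaling. For real $N\geq1$, with $a=\sqrt{2\log N}$, define

$$q(N,\mu)=\min_{0\le\rho\le1}N^\rho e^{-\frac{\rho\mu^2}{2(1+\rho)}}=\begin{cases}1,&\mu\le a,\\ e^{-(\mu-a)^2/2},&a\le\mu\le2a,\\ Ne^{-\mu^2/4},&\mu\ge2a.\end{cases}\tag{3}$$

The first expression shows that $q(N^\ell,\sqrt\ell\mu)=q(N,\mu)^\ell$, and that $q(AN,\mu)\le A\,q(N,\mu)$ for $A\ge1$.

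**Lemma 1.**

(a) Let $N\ge1$, and suppose $\Pr(M\ge z)\le Ne^{-z^2/2}$ for all $z\ge0$. If $g$ is an independent standard Gaussian, then $\Pr(M-g\ge\mu)\le q(N,\mu)$.

(b) For integers $N\ge2$, we have $c\,q(N,\mu)^{4/3}\le\varepsilon(N,\mu)\le q(N,\mu)$.

(c) For integers $N\ge2$, $\mu\ge\sqrt{2\log N}$ and $h\ge4$, we have $q(N,\mu+h)\le Ce^{-h^2/4}\varepsilon(N,\mu)$.

*Proof.* These are Gaussian tail estimates, proved in Supplementary Section VI. ∎

Let $N_t=|\mathcal C_{\{t\}}|+1\le D$. This counts the nodes that are adjacent in $\mathcal G^+$ to both $v_{t-1}^*$ and $v_{t+1}^*$, with only one condition when $t\in\{1,T\}$.

**Theorem 1** (Error of multiscale Viterbi decoding). For every graph, partition, true path and time $t$, the multiscale decoder satisfies

$$\big|\Pr(\hat v_t\ne v_t^*)-\varepsilon(N_t,\mu)\big|\le C\varepsilon(D,\mu)^{3/2}.\tag{4}$$

Furthermore,

$$\tfrac14\varepsilon(D,\mu)\le R^{\rm mv}(\mu)\le\varepsilon(D,\mu)+C\varepsilon(D,\mu)^{3/2},\tag{5}$$

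$$\tfrac12\varepsilon(\Delta,\mu)\le R^*(\mu)\le\varepsilon(\Delta,\mu)+C\varepsilon(\Delta,\mu)^{3/2}.\tag{6}$$

*Proof.* Put $\beta=e\,q(D,\mu)$. Lemma 1(b) gives $\beta^2\le C\varepsilon(D,\mu)^{3/2}$. Thus (4) is trivial if $\beta>1/2$, and we prove it for $\beta\le1/2$.

Let $A_I$ be the event that some chain in $\mathcal C_I$ has a larger sum of observations than $\mathbf p_I^*$. Then $\Pr(A_{\{t\}})=\varepsilon(N_t,\mu)$. For $|I|=\ell$, divide the sums by $\sqrt\ell$ and apply (2) and Lemma 1(a):

$$\Pr(A_I)\le q\big((eD)^\ell,\sqrt\ell\mu\big)\le\beta^\ell.$$

An error at $t$ implies $A_I$ for the error run containing $t$. At most $\ell$ intervals of length $\ell$ contain $t$, so

$$\Pr(\hat v_t\ne v_t^*)\le\varepsilon(N_t,\mu)+\sum_{\ell\ge2}\ell\beta^\ell\le\varepsilon(N_t,\mu)+C\beta^2.$$

Conversely, suppose that $A_{\{t\}}$ occurs and $\hat v_t=v_t^*$. The decoder must err at $t-1$ or $t+1$, since otherwise changing $\hat v_t$ would increase its sum. Hence $A_I$ occurs for an interval that ends at $t-1$ or starts at $t+1$. Each such event is independent of $A_{\{t\}}$. Therefore

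$$\Pr(A_{\{t\}},\ \hat v_t=v_t^*)\le2\beta\sum_{\ell\ge1}\beta^\ell\le4\beta^2.$$

This proves (4) and the upper bound in (5). Singleton clusters give the upper bound in (6).

For the lower bound in (5), choose $u$ of degree $D$ in $\mathcal G^+$ and a neighbor $v$ of $u$ in $\mathcal G$. Take $\mathbf p^*=(v,u,v,u,\ldots)$, so that $N_t=D$ for odd $t$. As above, $A_{\{t\}}$ forces an error in $\{t-1,t,t+1\}$. There are at least $T/2$ odd times, and each error is counted by at most two of them.

For the lower bound in (6), let the path visit a node of degree $\Delta$ at even times and independent uniform neighbors of it at odd times. At each odd time, the Bayes rule selects the neighbor with the largest observation. It errs with probability $\varepsilon(\Delta,\mu)$. ∎

**Remark 1.** By (3), (5) and Lemma 1(b), $R^{\rm mv}\to0$ if and only if $\mu-\sqrt{2\log D}\to\infty$. At $\mu=2\sqrt{\log(9s_m)}$, the bound (1) equals $1$, whereas (5) gives $O(s_m^{-(\sqrt2-1)^2})$. Also, (5) counts wrong nodes, while (1) counts only wrong clusters.

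### B. The Minimax Localization Error

Below $\mu_1$, Theorem 1 says only that the risk is of constant order. To find the constant we need three lemmas.

**Lemma 2.** Let $X$ be a random detour of length $\ell$ from $u$ to $v$, and let $b\ge0$. There are $S\subseteq[\ell]$ and $x_S$ such that

$$\Pr(X_S=x_S)\ge e^{-|S|b^2/2}$$

and the following holds. Conditionally on $X_S=x_S$, the restriction of $X$ to each maximal interval of $[\ell]\setminus S$ is a $b$-spread detour between fixed nodes.

*Proof.* Choose $(S,x_S)$ to maximize $e^{|S|b^2/2}\Pr(X_S=x_S)$. The empty set gives the value $1$, which proves the inequality. For $S'$ disjoint from $S$, maximality gives

$$\Pr(X_{S'}=x_{S'}\mid X_S=x_S)\le e^{-|S'|b^2/2}.$$

Each of the two nodes bordering a maximal interval is $u$, $v$ or a coordinate of $x_S$, and so is fixed. ∎

The next lemma turns the absence of long spread detours into a bound that decays exponentially with length.

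**Lemma 3.** Suppose $\kappa(b)<K\le\ell$ for integers $K,\ell$, and put $j=\lfloor\ell/K\rfloor$. Let the weights $\xi_t(v)$ be i.i.d. and nonnegative. Let $W$ be the least value of $\sum_t\xi_t(x_t)$ over detours of length $\ell$ between two fixed nodes, with $W=\infty$ if there is none. Then

$$\Pr(W<z)\le\max_{j\le i\le\ell}e^{ib^2/2}\Pr(\xi_1+\cdots+\xi_i<z),\tag{7}$$

where $\xi_1,\xi_2,\ldots$ are independent copies of a weight. In particular, for $\xi_t(v)=e^{-w_t(v)}$ and $\tau\ge0$,

$$\Pr(W<je^{-b-\tau})\le e^{-j\tau^2/2}.\tag{8}$$

*Proof.* Assume $\Pr(W<z)>0$. Apply Lemma 2 to the law of a minimizing detour $X$ conditioned on $W<z$. This yields a deterministic pair $(S,x_S)$.

Since $\kappa(b)<K$, the set $S$ meets every block of $K$ consecutive indices. Hence $|S|\ge j$. Since the weights are nonnegative,

$$e^{-|S|b^2/2}\Pr(W<z)\le\Pr(W<z,\ X_S=x_S)\le\Pr\Big(\sum_{t\in S}\xi_t(x_t)<z\Big).$$

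This is (7).

For (8), note that $b>0$ because $\kappa(b)$ is finite. Suppose $i\ge j$ and $e^{-Z_1}+\cdots+e^{-Z_i}<je^{-b-\tau}$. By Jensen's inequality, the average of $Z_1,\ldots,Z_i$ exceeds $b+\tau$. This has probability at most $e^{-i(b+\tau)^2/2}\le e^{-ib^2/2}e^{-j\tau^2/2}$. ∎

**Lemma 4.** Let $h\geq0$. Suppose the true chain is random and $(\mu+h)$-spread on a set of times $J$, and is deterministic elsewhere. Then every estimator is correct, in expectation, at no more than $2e^{-h^2/16}|J|$ times in $J$.

*Proof.* We bound the overlap between the truth and a sample from the posterior. The details are in Supplementary Section VII. ∎

**Theorem 2** (Staircase law). For every graph, every $\mu>0$ and every $h\ge0$,

$$\big(1-2e^{-h^2/16}\big)F(\mu+h)\ \le\ R^*(\mu)\ \le\ R^{\rm sm}(\mu)\ \le\ F(\mu-h)+Ce^{-h/2}+\frac{C\log n}{T}.\tag{9}$$

In particular, if $\mu_{k+1}+h<\mu<\mu_k-h$, then both risks equal

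$$\frac{k}{k+1}+O\Big(e^{-h/2}+\frac{\log n}T\Big).$$

For an arbitrary partition, Algorithm 1 satisfies the upper bound in (9) with the staircase of $\mathcal G^+$.

*Proof.* We begin with the lower bound, which is trivial if $\kappa(\mu+h)=0$. Otherwise, take independent copies $X^1,X^2,\ldots$ of a $(\mu+h)$-spread detour of length $\ell$ from $u$ to $v$. Form the path

$$\big(X^1,\ v,\ \operatorname{reverse}(X^2),\ u,\ X^3,\ v,\ \ldots\big)$$

and keep its first $T$ nodes. It is deterministic at multiples of $\ell+1$. It is $(\mu+h)$-spread on the remaining times, which number at least $T\ell/(\ell+1)$. Apply Lemma 4 and take the supremum over $\ell$.

For the upper bound, it suffices to treat singleton clusters. The general case follows by applying the result to $\mathcal G^+$. Put $b=\mu-h$ and $K=\kappa(b)+1$. We may assume $h\ge1$ and $K\le e^h$, since otherwise the right side of (9) is at least $1$ for $C\ge2$.

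Write $j(I)=\lfloor|I|/K\rfloor$, and let $H$ be the number of correct positions. There are at most $H+1$ error runs, and each satisfies $|I|\le Kj(I)+K-1$. Hence $T\le H+K\sum_I j(I)+(K-1)(H+1)$, which gives

$$H\ge\frac TK-1-\sum_{\text{error runs }I}j(I).\tag{10}$$

Set $\tau=2\sqrt h$. Call an interval $I$ *noisy* if $j(I)\ge1$ and some chain in $\mathcal C_I$ has cost below $j(I)e^{-b-\tau}$. We split the sum in (10) into three parts.

*Runs that are not noisy.* The estimate costs no more than the truth on an error run, so

$$j(I)e^{-b-\tau}\le\sum_{t\in I}e^{-w_t(\hat v_t)}\le e^{-\mu}\sum_{t\in I}e^{-g_t}.$$

The runs are disjoint and $\mathbb Ee^{-g_t}=e^{1/2}$. Their expected contribution is therefore at most $Te^{2\sqrt h-h+1/2}\le e^{5/2}Te^{-h/2}$.

*Noisy runs containing neither $1$ nor $T$.* For such an interval, all chains in $\mathcal C_I$ are detours between the same two nodes of $\mathbf p^*$. By (8), the interval is noisy with probability at most $e^{-2hj(I)}$. At most $KT$ intervals have a given value of $j(I)$. The expected contribution is at most

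$$KT\sum_{j\ge1}je^{-2hj}\le2Te^{-h}.$$

*Noisy runs containing $1$ or $T$.* There are at most two such runs. Every chain in $\mathcal C_I$ is a detour between some pair of nodes, so $I$ is noisy with probability at most $n^2e^{-2hj(I)}$. Let $j_{\max}$ be the largest $j(I)$ among noisy intervals containing $1$ or $T$, or zero if there is none. For $j\ge1$,

$$\Pr(j_{\max}\ge j)\le2Kn^2\sum_{i\ge j}e^{-2hi}\le4n^2e^{-j}.$$

The expected contribution is at most $2\,\mathbb Ej_{\max}\le C\log n$.

Substituting the three bounds into (10) and using $F(b)=1-1/K$ completes the proof. ∎

The error terms in (9) are additive. The next theorem gives a multiplicative comparison, which also covers the windows around the thresholds and the range where the risk is very small.

**Theorem 3** (Near-optimality at every SNR). Let $0<\delta\le1/2$. If $h\ge C\log(1/\delta)$ and $T\ge C\delta^{-1}\log n$, then for every graph and every $\mu>0$,

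$$R^{\rm sm}(\mu+h)\le(1+\delta)R^*(\mu).$$

*Proof.* First suppose $\mu\le\sqrt{2\log\Delta}$. Then $R^*(\mu)\ge c$ by (6) and Lemma 1(b). Apply Theorem 2 with shift $h/2$ at both $\mu$ and $\mu+h$. Comparing each risk with $F(\mu+h/2)$ gives

$$R^{\rm sm}(\mu+h)\le R^*(\mu)+2e^{-h^2/64}+Ce^{-h/4}+\frac{C\log n}{T}.$$

The hypotheses make the last three terms sum to at most $c\delta$.

Now suppose $\mu>\sqrt{2\log\Delta}$, and run Algorithm 1 at SNR $\mu+h$. Let $M_t$ be the largest average noise along a chain in $\mathcal C_I$, over all intervals $I\ni t$ (or $-\infty$ if there is no such chain). It is independent of $g_t$. By (2), for $z\ge0$,

$$\Pr(M_t\ge z)\le\min\Big\{1,\sum_{\ell\ge1}\ell\big(e\Delta e^{-z^2/2}\big)^\ell\Big\}\le4e\Delta e^{-z^2/2}.$$

Put $U_t=M_t-g_t-\mu-h$. On an error run $I$, let $\bar w$ be the average noise along the estimate. Jensen's inequality and optimality give

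$$|I|e^{-\bar w}\le\sum_{t\in I}e^{-\mu-h-g_t}.$$

Since $\bar w\le M_t$ for every $t\in I$, we get $|I|\le\sum_{t\in I}e^{U_t}$. Hence $|I|\le2\sum_{t\in I}(e^{U_t}-\frac12)_+$, and the total number of errors is at most $2\sum_{t=1}^T(e^{U_t}-\frac12)_+$.

For $h\ge5$, parts (a) and (c) of Lemma 1 give

$$\begin{aligned}\mathbb E\big(e^{U_t}-\tfrac12\big)_+&\le\int_{-1}^\infty e^z\Pr(U_t\ge z)\,dz\le4e\int_{-1}^\infty e^z\,q(\Delta,\mu+h+z)\,dz\\&\le C\varepsilon(\Delta,\mu)\int_{-1}^\infty e^{z-(h+z)^2/4}\,dz\le Ce^{-h}\varepsilon(\Delta,\mu).\end{aligned}$$

Once $h$ exceeds a universal constant, it follows that $R^{\rm sm}(\mu+h)\le\frac12\varepsilon(\Delta,\mu)\le R^*(\mu)$. ∎

**Remark 2.** We do not determine the shape of the risk inside the windows for a general graph. Section IV does so for random geometric graphs. Our lower bounds traverse edges in both directions, so the staircase law is asserted only for undirected graphs.

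### C. A Numeric Method for Approximating the Thresholds

Definition 3 optimizes over distributions on detours of unbounded length. Nevertheless, the thresholds can be approximated by dynamic programming on random weights.

We use the following result of Frankston, Kahn, Narayanan and Park [6, Theorem 1.7]. Let $\mathcal H$ be a multiset of subsets of a finite set, each of size at most $\ell$. Suppose that every set $S$ is contained in at most a fraction $\Lambda^{-|S|}$ of the members. If the elements receive independent uniform weights in $[0,1]$, then the lightest member has expected weight at most $C\ell/\Lambda$. The same holds for a probability distribution in place of a multiset, because rational approximation costs at most a factor $2$ in $\Lambda$.

**Theorem 4.** Given $k\ge1$ and $0<\delta\le1/2$, a randomized algorithm using $O(nk|\mathcal E|\log n\,\log(nk/\delta))$ arithmetic operations returns $\hat\mu_k$ such that, with probability at least $1-\delta$,

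$$-C\le\hat\mu_k^2-\mu_k^2\le2\log k+C.$$

*Proof.* Put $L=k\lceil1+\log n\rceil$. Give the pairs $(t,v)$ independent uniform weights in $[0,1]$. Let $W_\ell(u,v)$ be the least weight of a detour of length $\ell$ from $u$ to $v$. One dynamic program for each $u$ computes these values for all $\ell\le L$, in $O(n|\mathcal E|L)$ operations in total.

Repeat this $O(\log(nk/\delta))$ times, and let $\widetilde W_\ell(u,v)$ be the sample medians. Output

$$\hat\mu_k=\sqrt{2\log\hat\Lambda},\qquad\hat\Lambda=\max_{u,v}\ \max_{k\le\ell\le L}\ \frac{\ell}{\widetilde W_\ell(u,v)}\ge1.$$

With $\Lambda=e^{\mu_k^2/2}$, we must show that $c\Lambda\le\hat\Lambda\le Ck\Lambda$.

For the upper bound, apply (7) with $e^{b^2/2}=2\Lambda$, $K=k$ and $z=j/(8e\Lambda)$. A sum of $i$ uniform weights is below $z$ with probability at most $z^i/i!\le(ez/i)^i$. Thus the right side of (7) is at most $1/4$. Since $j\ge\ell/(2k)$,

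$$\Pr\Big(W_\ell(u,v)<\frac{\ell}{16ek\Lambda}\Big)\le\frac14.$$

Hoeffding's inequality and a union bound over at most $n^2L$ medians give $\hat\Lambda\le16ek\Lambda$ with probability at least $1-\delta/2$.

For the lower bound, we may assume $\Lambda>e^2$. Some random detour $X$ of length at least $k$ satisfies $\Pr(X_S=x_S)\le(\Lambda/e)^{-|S|}$ for all $S$ and $x_S$.

If its length exceeds $L$, keep the first $L$ nodes and condition on the most likely value of $X_{L+1}$. This multiplies the probabilities by at most $n$. Apply Lemma 2 with $e^{b^2/2}=\Lambda/e^2$. The resulting set satisfies

$$(\Lambda/e^2)^{-|S|}\le n(\Lambda/e)^{-|S|},$$

so $|S|\le\log n<L/k$. Some block of $k$ consecutive indices therefore avoids $S$.

In either case, there is a $b$-spread detour with $e^{b^2/2}=\Lambda/e^2$ and length $\ell\in[k,L]$. Identify a detour with the set of its pairs $(t,x_t)$. The quoted theorem gives $\mathbb EW_\ell(u,v)\le C\ell/\Lambda$ for its endpoints $u,v$. Markov's and Hoeffding's inequalities now give $\hat\Lambda\ge c\Lambda$ with probability at least $1-\delta/2$. ∎

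## IV. A Case Study on Random Geometric Graphs

We use the model of [1, Section IV]. The nodes form a Poisson process of intensity $\lambda$ in the unit square, and nodes within distance $r$ are adjacent. The clusters are the cells of a $B\times B$ grid with $1/B\ge r$. Put $d=\lambda r^2$, which is the order of the degree, and $s=\lambda/B^2\ge d$, which is the mean cluster size.

**Theorem 5.** Suppose $\lambda\to\infty$ and $d/\log\lambda\to\infty$. With probability tending to one over the graph, and uniformly in $\mu>0$ and $T\ge\log n$,

$$R^{\rm mv}(\mu)=Q\big(\mu-\sqrt{2\log s}\big)+o(1),\qquad R^*(\mu)=Q\big(\mu-\sqrt{2\log d}\big)+o(1).$$

*Proof.* The maximum of $N$ standard Gaussians is $\sqrt{2\log N}+o(1)$ in $L^1$. Since $Q$ is Lipschitz, uniformly in $\mu$,

$$\varepsilon(N,\mu)=Q\big(\mu-\sqrt{2\log N}\big)+o(1).\tag{11}$$

Multiplying $N$ by a constant changes $\sqrt{2\log N}$ by $o(1)$.

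By Chernoff's bound, with high probability all $B^2\le\lambda$ cells contain between $s/2$ and $2s$ nodes. Then $D\le18s$. The multiscale decoder errs whenever the true node does not have the largest observation in its cell. With (11), this gives the lower bound on $R^{\rm mv}$.

For the upper bound, put $a=\sqrt{2\log(18s)}$ and define

$$\Psi=\sum_{(v_t)\text{ a path of }\mathcal G^+}\ \prod_{t:v_t\ne v_t^*}e^{a(w_t(v_t)-a)}.$$

Each factor has mean $e^{-a^2/2}\le1/D$. A path has at most one correct and at most $D$ incorrect one-step extensions, so $\mathbb E\Psi\le n2^T$. Let $J$ be the set of error times. The estimate contributes one term to $\Psi$, so Jensen's inequality gives

$$\mathbb E\sum_{t\in J}\big(y_t(\hat v_t)-a\big)\le\frac{\log(n2^T)}a\le\frac{2T}a.\tag{12}$$

Let $m_t$ be the largest observation among the other nodes of the true cell, and put $y_t^*=\mu+g_t$. The best nodes of the true cells form a path of $\mathcal G^+$. Thus $\sum_t y_t(\hat v_t)\ge\sum_t\max(y_t^*,m_t)$. Since $y_t(\hat v_t)=y_t^*$ outside $J$,

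$$\sum_{t\in J}\big(y_t(\hat v_t)-a\big)\ge\sum_{t\in J}(y_t^*-a)_+-\sum_{t=1}^T|m_t-a|.$$

Together with (12), this gives $\mathbb E\sum_{t\in J}(y_t^*-a)_+\le\gamma T$, where $\gamma=o(1)$ does not depend on $\mu$, $T$ or $\mathbf p^*$. Separating the times at which $y_t^*\le a+\sqrt\gamma$, we obtain

$$\frac{\mathbb E|J|}T\le Q(\mu-a-\sqrt\gamma)+\sqrt\gamma.$$

This proves the first formula.

Taking $B=\lfloor1/r\rfloor$ makes $d\le s\le4d$, which gives the upper bound on $R^*$. For the lower bound, a fixed square of side $r/2$ contains a clique of at least $d/8$ nodes with high probability. Let the path alternate between independent uniform nodes from two disjoint subsets of this clique, each of size $\lfloor d/16\rfloor$. The Bayes error is $\varepsilon(\lfloor d/16\rfloor,\mu)$, and (11) applies. ∎

**Remark 3.** The threshold $\sqrt{2\log s}$ corresponds asymptotically to half the signal power required by (1). Theorem 5 also settles the tradeoff between cluster size and accuracy in this regime. Partitioning loses $o(1)$ in risk uniformly over the SNR if and only if $\log(s/d)=o(\sqrt{\log d})$.

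## V. A Case Study on Graphs with a Hub

On geometric graphs, the risk falls from $1$ to $0$ in a single window. The Internet graph studied in [1] has hubs, and a single hub can already produce very different behavior.

**Corollary 1.** Let $N\to\infty$ and $T/\log N\to\infty$. Let $\mu^2=2\alpha\log N$ for a fixed $\alpha>0$.

(a) Suppose $\mathcal G$ consists of $N$ triangles sharing one hub. If $1/\alpha$ is not an integer, then $R^*$ and $R^{\rm sm}$ converge to $k/(k+1)$, where $k=\lfloor1/\alpha\rfloor$.

(b) Suppose $\mathcal G$ is a star with hub $o$ and $N$ leaves, together with a path $o,u,u'$ through two additional nodes. If $\alpha<1/4$, then $R^*$ and $R^{\rm sm}$ converge to $1/2$, while the risk of the MLE converges to $1$.

*Proof.* (a) Fix $j\ge1$. Choose a uniform triangle and alternate between its two outer nodes for $j$ steps. This is a detour from the hub to itself, and every nonempty assignment $X_S=x_S$ has probability at most $1/N\le N^{-|S|/j}$. Hence $\mu_j^2\ge(2/j)\log N$.

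Conversely, take a $b$-spread detour of length at least $j$, and put $\Lambda=e^{b^2/2}$. Its first $j$ nodes either include the hub or form one of $2N$ alternating chains. Therefore

$$1\le j/\Lambda+2N\Lambda^{-j},\qquad\text{so}\qquad\Lambda\le\max\{2j,(4N)^{1/j}\}.$$

Thus $\mu_j=\sqrt{(2/j)\log N}+o(1)$. Apply (9) with $h=(\log N)^{1/4}$.

(b) Every edge meets $\{o,u\}$. Considering the first two nodes of a $b$-spread detour of length at least two gives $1\le4e^{-b^2/2}$. Hence $\mu_2\le\sqrt{2\log4}$, while $\mu_1=\sqrt{2\log(N+1)}$. Theorem 2 gives the limit $1/2$.

For the MLE, let the true path alternate between $u$ and $u'$, and put $a=\sqrt{2\log N}$. Let $m_t$ be the largest noise among the $N$ leaves of the star. Define

$$\zeta_t=|m_t-a|+\max_{v\in\{o,u,u'\}}|w_t(v)|,$$

so that $\mathbb E\zeta_t\le C$. The path that alternates between the best leaf and the hub has sum at least $aT/2-\sum_t\zeta_t$.

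Each visit to a leaf of the star before time $T$ is followed by the hub. A path with $H$ correct positions therefore makes at most $(T-H+1)/2$ such visits. Its sum is at most $\mu H+a(T-H+1)/2+\sum_t\zeta_t$. Hence the MLE satisfies

$$(a/2-\mu)H\le a/2+2\sum_t\zeta_t.$$

Since $\mu=a\sqrt\alpha$ with $\sqrt\alpha<1/2$, we conclude that $\mathbb EH/T\to0$. ∎

Part (b) shows that Theorems 2 and 3 would be false with the MLE in place of Algorithm 1.

## VI. Supplementary: Proof of Lemma 1

For $\theta\ge0$ and every real $z$, the hypothesis of (a) implies $\Pr(M\ge z)\le Ne^{\theta^2/2-\theta z}$. (For $z<0$, the right side is at least $1$.) A probability is at most its $\rho$-th power when $0\le\rho\le1$. Therefore

$$\Pr(M\ge\mu+g)\le N^\rho\,\mathbb Ee^{\rho\theta^2/2-\rho\theta(\mu+g)}=N^\rho e^{\rho(1+\rho)\theta^2/2-\rho\theta\mu}.$$

Taking $\theta=\mu/(1+\rho)$ proves (a), and hence the upper bound in (b).

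Now let $N\ge2$ be an integer, so that $a=\sqrt{2\log N}>1$. Suppose $\mu\ge a$ and put $z=\max(a,\mu/2)$. Then $a\le z\le\mu$ and

$$q(N,\mu)=Ne^{-z^2/2}e^{-(\mu-z)^2/2},\qquad Ne^{-z^2/2}\le1.$$

Since $Q(x)\ge\phi(x+1)$ for $x\ge0$,

$$\Pr\Big(\max_{1\le i<N}Z_i\ge z-1\Big)\ge1-e^{-(N-1)\phi(z)}\ge cNe^{-z^2/2},$$

$$\Pr(\mu+Z_0\le z-1)\ge\phi(\mu-z+2)\ge ce^{-(\mu-z)^2/2}e^{-2(\mu-a)}.$$

These events are independent, so

$$\varepsilon(N,\mu)\ge c\,q(N,\mu)e^{-2(\mu-a)}.\tag{13}$$

The function $\psi(\nu)=-\log q(N,\nu)$ satisfies $\psi(a)=0$. For $\nu\ge a$, it has derivative $\psi'(\nu)=\min(\nu-a,\nu/2)\ge(\nu-a)/2$. Integrating gives

$$\psi(\mu)\ge\frac{(\mu-a)^2}4,\qquad\psi(\mu+h)\ge\psi(\mu)+\frac{h(\mu-a)}2+\frac{h^2}4.$$

The second inequality and (13) prove (c). The first gives $2(\mu-a)\le12+\psi(\mu)/3$, so (13) proves the lower bound in (b) for $\mu\ge a$. For $\mu<a$, use $\varepsilon(N,\mu)\ge\varepsilon(N,a)\ge c$. ∎

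## VII. Supplementary: Proof of Lemma 4

The claim is trivial for $h<1$, so assume $h\ge1$. Observations outside $J$ are independent of the chain and of the observations on $J$, and may be discarded.

Let $X$ be the true chain on $J$, let $\pi$ be its law, and put $g_t=w_t(X_t)$. Write $\omega(x)=|\{t\in J:x_t=X_t\}|$ and define

$$\Xi_\theta=\sum_x\pi(x)\,e^{\theta\omega(x)}\prod_{t\in J}e^{\mu y_t(x_t)-\mu^2/2}.$$

The variable $\Xi_0$ is the likelihood ratio of the observations against pure noise. Thus $\mathbb E\log\Xi_0$ is a Kullback–Leibler divergence and is nonnegative.

Draw $X'$ from the posterior, conditionally independently of $X$ given $y$. For $\theta>0$, Jensen's inequality gives

$$\theta\,\mathbb E\omega(X')\le\mathbb E\log(\Xi_\theta/\Xi_0)\le\mathbb E\log\Xi_\theta.\tag{14}$$

Choose $\theta=h(2\mu+h)/4$, so that $(\mu+h)^2/2-\mu^2/2=2\theta$. Condition on $X$ and $(g_t)$. In each term of $\Xi_\theta$, the factors with $x_t\ne X_t$ are independent and have mean $1$. A factor with $x_t=X_t$ equals $e^{\mu^2/2+\mu g_t}$. Group the chains by the set $S$ on which they agree with $X$, and use the spread condition:

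$$\mathbb E[\Xi_\theta\mid X,(g_t)]\le\sum_{S\subseteq J}\prod_{t\in S}e^{-(\mu+h)^2/2+\theta+\mu^2/2+\mu g_t}=\prod_{t\in J}\big(1+e^{-\theta+\mu g_t}\big).$$

Put $\rho=h/(2\mu+h)\in(0,1)$. Then $\rho\theta=h^2/4$ and $\rho\mu\le h/2$. Also, $\log(1+z)\le z^\rho/\rho$ for $z\ge0$. By (14) and the conditional Jensen inequality,

$$\frac{\mathbb E\omega(X')}{|J|}\le\frac1{\rho\theta}e^{-\rho\theta+\rho^2\mu^2/2}\le\frac4{h^2}e^{-h^2/8}\le4e^{-h^2/8}.\tag{15}$$

Finally, every estimator satisfies

$$\Pr(\hat v_t=X_t)\le\mathbb E\max_v\Pr(X_t=v\mid y)\le\Big(\mathbb E\sum_v\Pr(X_t=v\mid y)^2\Big)^{1/2}=\Pr(X_t'=X_t)^{1/2}.$$

Average over $t\in J$ and apply the Cauchy–Schwarz inequality with (15). The expected fraction of correct positions in $J$ is at most $2e^{-h^2/16}$. ∎
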